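# On the power of divisible statistics for grouped data: a short proof by coupling

Claude

*Autonomous unpublished manuscript*

**Summary.** When counts are spread over many bins with bounded expectations, every test based on a divisible statistic is dominated by one based on a weighted linear statistic, and no such test detects all local alternatives. Algeri and Khmaladze (2024) established these facts for hypotheses with estimated parameters. This article gives a simpler proof. The null and alternative samples are placed on one probability space, where they differ in few bins. An elementary estimate shows that, asymptotically, these bins only add a constant to a divisible statistic. Both conclusions then follow by linear algebra. The only limit theorem needed is the one-dimensional central limit theorem under the null.

*Keywords:* Contiguous alternatives, coupling, divisible statistics, goodness-of-fit, grouped data, Poisson counts.

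## 1. Introduction

The $\chi^2$ test of Pearson (1900) was designed for a fixed number of well-filled cells. Its behaviour when the number of cells $K$ grows in proportion to the sample size was studied much later (e.g., Medvedev, 1970; Holst, 1972; Morris, 1975). The natural objects in this sparse regime are sums of functions of the individual counts, known as *divisible statistics*.

***Power in the sparse regime.*** For simple hypotheses, Ivchenko and Medvedev (1981) showed that the optimal tests in this class are linear in the counts. A single divisible statistic cannot detect all local departures from a simple hypothesis, although a process of partial sums can (cf. Khmaladze, 1984). Algeri and Khmaladze (2024), hereafter AK, treated parametric hypotheses. Their main result has two parts: a divisible statistic is dominated by its weighted linear part (AK, Proposition 7), and it is never adequate for goodness-of-fit (AK, Section 6.2).

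***The existing arguments.*** The analytic work lies in finding the distribution of the statistic under the alternatives. AK approximate its mean and variance there, with the justification for the mean given in a supplement, and appeal to its normality there. They then remove the tangential component of the alternative and use the self-adjointness of the projection induced by maximum likelihood. The textbook route (van der Vaart, 2000, Ch. 6–7) would instead expand the log-likelihood ratio, prove its joint normality with the statistic, and apply Le Cam's third lemma.

***An argument by coupling.*** The proof below compares the two samples rather than their distributions. A contiguous alternative alters about $\sqrt K$ counts at most, and each alteration moves the normalized statistic by about $1/\sqrt K$. The total change is thus governed by a law of large numbers. Proposition 1 makes this precise with one variance bound, one use of Taylor's formula and a truncation. Proposition 2 deduces the theorem. No result of AK is used.

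The decomposition into a linear part and a remainder, and the comparison of their variances, are taken from AK. The tools are also standard: coupling through a common Poisson process (Lindvall, 1992), differentiation of Poisson expectations (Chen, 1975; Last and Penrose, 2017, Ch. 19), and the second moment of the likelihood ratio. Constructing null and alternative samples together is familiar for empirical processes (Shorack and Wellner, 1986, Ch. 4), and Di Noia et al. (2021) build local alternatives for i.i.d. counts by replacing randomly chosen observations. The contribution here is to use such a construction in place of the distribution theory of divisible statistics under the alternatives.

## 2. Modeling framework

A bounded region $\mathcal X\subset\mathbb R^d$, with normalized Lebesgue measure $\mu$, is divided into bins $\Delta_1,\dots,\Delta_K$ of equal volume and shrinking diameter. Under the null hypothesis $H_0$, the counts $\nu_k$ are independent Poisson variables with means
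$$m_k=T\Lambda_\beta(\Delta_k),\qquad T/K\to c\in(0,\infty).$$
The parameter is $\theta=(c,\beta)\in\mathbb R^p$. The density $\lambda_\beta$ of $\Lambda_\beta$ is piecewise continuous, bounded, and bounded away from zero, so $0<m_-\le m_k\le m_+<\infty$ for constants $m_\pm$. We write $p(z|s)$ for the Poisson probabilities with mean $s$.

### 2.1. Divisible statistics and their linear parts

Let $f=(f_1,\dots,f_K)$ be a collection of functions of a count $z$, possibly depending on $K$ and $\theta$. Put
$$v(f)=\frac1{\sqrt K}\sum_{k=1}^K f_k(\nu_k),\qquad \langle f,f'\rangle=\frac1K\sum_{k=1}^K E[f_k(\nu_k)f'_k(\nu_k)],\qquad \|f\|^2=\langle f,f\rangle.$$
If $f$ is *centred*, that is, $Ef_k(\nu_k)=0$ for all $k$, then $v(f)$ is a divisible statistic and $Ev(f)^2=\|f\|^2$.

Call $f$ *linear* if $f_k(z)=w_k(z-m_k)$ for some weights $w_k$. The orthogonal projection of $f$ onto the linear functions is
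$$f^{\parallel}_k(z)=\frac{C_k(f)}{m_k}(z-m_k),\qquad\text{where}\quad C_k(f)=E[f_k(\nu_k)(\nu_k-m_k)].$$
Hence $f^\perp=f-f^\parallel$ is orthogonal to every linear function. If the step function equal to $C_k(f)$ on $\Delta_k$ converges in $L_2(\mu)$, its limit is denoted by $C(\cdot\,;f)$.

**Definition 1.** The function $f$ is *regular* if its square is uniformly integrable:
$$\lim_{B\to\infty}\ \limsup_{K\to\infty}\ \|f\mathbf 1_{\{|f|>B\}}\|=0 .$$

Regular functions have bounded norms, and their linear combinations with bounded coefficients are regular. Section 4.2 checks that the assumptions of AK imply regularity.

### 2.2. Estimated parameters

The score function $\psi_k(z)=(\dot m_k/m_k)(z-m_k)$, with $\dot m_k=\partial m_k/\partial\theta$, has linear coordinates. Write $\widehat v(f)$ for $v(f)$ with an estimator $\widehat\theta$ substituted for $\theta$. The estimator solves $\widehat v(b)=0$, where $b$ has $p$ centred, regular coordinates. Maximum likelihood corresponds to $b=\psi$. We take $\|\psi\|$ and $\langle b,\psi^{\sf T}\rangle^{-1}$ to be bounded, and set
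$$\Pi f=f-\langle f,\psi^{\sf T}\rangle\langle b,\psi^{\sf T}\rangle^{-1}b .$$
Thus $\Pi f$ is regular whenever $f$ is. The theorem of AK has as an explicit hypothesis the usual representation
$$\widehat v(f)=v(\Pi f)+o_P(1)\quad\text{under }H_0, \tag{1}$$
and it is a hypothesis here too. For known $\theta$, take $\widehat v=v$ and $\Pi f=f$, so that (1) is trivial.

The level-$\alpha$ test based on $f$ rejects when $|\widehat v(f)|>q_\alpha\widehat\sigma$. Here $q_\alpha$ is the upper $\alpha/2$ standard normal quantile and $\widehat\sigma=\|\Pi f\|+o_P(1)$ under $H_0$. This test is considered when $f$ is *non-degenerate*, meaning $\liminf\|\Pi f\|>0$.

### 2.3. Contiguous alternatives

Under a *contiguous alternative*, the counts are independent Poisson variables with means
$$\widetilde m_k=m_k+d_k\ge0,\qquad d_k=m_kh_k/\sqrt T .$$
Here $h_k$ is the $\Lambda_\beta$-average over $\Delta_k$ of a function $h_T$ with $\int h_T^2\,d\Lambda_\beta\le M$. By Jensen's inequality,
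$$\sum_{k=1}^K d_k^2/m_k\le M. \tag{2}$$
The alternative is *converging*, with direction $h$, if $h_T\to h$ in $L_2(\Lambda_\beta)$. For a parametric hypothesis, the relevant directions are those with
$$\int h\,d\Lambda_\beta=0,\qquad \int h\,\frac{\dot\lambda_\beta}{\lambda_\beta}\,d\Lambda_\beta=0. \tag{3}$$
Following AK, a test is *adequate for goodness-of-fit* if its limiting power exceeds $\alpha$ in every such direction $h\ne0$.

It is convenient to encode the alternative by the linear function
$$\ell_k(z)=\sqrt K\,\frac{d_k}{m_k}(z-m_k).$$
It satisfies
$$\|\ell\|^2\le M,\qquad \langle f,\ell\rangle=\frac1{\sqrt K}\sum_{k=1}^K \frac{d_kC_k(f)}{m_k}. \tag{4}$$

## 3. A contiguous alternative only adds a constant

Take independent unit-rate Poisson processes $N_1,\dots,N_K$ and put
$$\nu_k=N_k(m_k),\qquad \widetilde\nu_k=N_k(\widetilde m_k).$$
The first sample follows the null and the second follows the alternative. For a statistic $Y$ computed from the first, let $\widetilde Y$ be the same statistic computed from the second.

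The likelihood ratio $L=\prod_k(\widetilde m_k/m_k)^{\nu_k}e^{-d_k}$ satisfies $EL^2=\exp(\sum_k d_k^2/m_k)\le e^M$, by the Poisson generating function and (2). The Cauchy–Schwarz inequality gives
$$E|\widetilde Y|=E[L|Y|]\le e^{M/2}(EY^2)^{1/2}. \tag{5}$$
Applied to indicators, (5) shows that a term which is $o_P(1)$ under the null is also $o_P(1)$ under the alternative.

**Proposition 1.** *If $f$ is regular then, for any contiguous alternative,*
$$E\bigl|\widetilde v(f)-v(f)-\langle f,\ell\rangle\bigr|\to0 .$$

*Proof.* Let $Z(f)=\widetilde v(f)-v(f)-\langle f,\ell\rangle$. This expression is linear in $f$ and does not change when a constant is added to any $f_k$.

Suppose first that $|f|\le B$. The differences $f_k(\widetilde\nu_k)-f_k(\nu_k)$ are independent and bounded by $2B$. The $k$th is non-zero only if $N_k$ jumps between $m_k$ and $\widetilde m_k$, which has probability at most $|d_k|$. Since $\sum_k d_k^2\le m_+M$,
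$$\operatorname{Var}Z(f)\le\frac{4B^2}{K}\sum_k|d_k|\le 4B^2\sqrt{m_+M/K}\to0 .$$
For the mean, let $F_k(s)=\sum_z f_k(z)p(z|s)$ and recall that
$$\frac{\partial}{\partial s}p(z|s)=p(z-1|s)-p(z|s)=\frac{z-s}{s}\,p(z|s).$$
The first form, used twice, gives $|F_k''|\le4B$. The second gives $F_k'(m_k)=C_k(f)/m_k$. By (4) and Taylor's formula,
$$|EZ(f)|=\frac1{\sqrt K}\Bigl|\sum_k\bigl[F_k(m_k+d_k)-F_k(m_k)-d_kF_k'(m_k)\bigr]\Bigr|\le\frac{2Bm_+M}{\sqrt K}\to0 .$$
Hence $E|Z(f)|\to0$.

For general $f$, let $r$ be $f\mathbf 1_{\{|f|>B\}}$ centred in each bin. Then $Z(f)=Z(f\mathbf 1_{\{|f|\le B\}})+Z(r)$. Bounding the three terms of $Z(r)$ separately, by (5), $Ev(r)^2=\|r\|^2$ and (4), we obtain
$$E|Z(r)|\le\bigl(e^{M/2}+1+\sqrt M\bigr)\|r\|,\qquad \|r\|\le\|f\mathbf 1_{\{|f|>B\}}\|.$$
Let $K\to\infty$ and then $B\to\infty$. $\square$

The power $W(f)$ of the test based on $f$ can now be read off from the null distribution. Let $f$ be centred, regular and non-degenerate, and let (1) hold. By (5) and Proposition 1, the statistic $\widehat v(f)$ computed from the alternative sample equals
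$$v(\Pi f)+\langle\Pi f,\ell\rangle+o_P(1),$$
where the first term involves only the null sample.

Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) states that a sum of independent centred variables $X_k$ of total variance one is asymptotically $N(0,1)$ if $\sum_kE[X_k^2\mathbf 1_{\{|X_k|>\varepsilon\}}]\to0$ for every $\varepsilon>0$. For $v(\Pi f)/\|\Pi f\|$ this condition follows at once from regularity. Also, $\widehat\sigma/\|\Pi f\|\to1$ in probability under the alternative, by (5). Therefore
$$W(f)=G\!\left(\frac{\langle\Pi f,\ell\rangle}{\|\Pi f\|}\right)+o(1),\qquad G(t)=P\bigl(|N(0,1)+t|>q_\alpha\bigr). \tag{6}$$
The function $G$ is even, continuous and strictly increasing in $|t|$, with $G(0)=\alpha$.

## 4. On the power of divisible statistics

### 4.1. Linear statistics dominate, and every test has a blind direction

Parts (i) and (ii) below contain Proposition 7 of AK. Part (iii) is the conclusion of their Section 6.2.

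**Proposition 2.** *Let $g$ be centred, regular and non-degenerate, and suppose that (1) holds for $g$. Consider any contiguous alternative.*

*(i) If $g=g^\perp$, or more generally if $\|\Pi g^\parallel\|\to0$, then $W(g)\to\alpha$.*

*(ii) Let $\theta$ be known, or let $b$ be linear, as it is for maximum likelihood. If $g^\parallel$ is non-degenerate and satisfies (1), then*
$$W(g^\parallel)=G(t)+o(1),\qquad W(g)=G(\rho t)+o(1),$$
*where*
$$t=\frac{\langle\Pi g^\parallel,\ell\rangle}{\|\Pi g^\parallel\|},\qquad \rho^2=\frac{\|\Pi g^\parallel\|^2}{\|\Pi g^\parallel\|^2+\|g^\perp\|^2}\le1 .$$
*Hence the limiting power of $\widehat v(g^\parallel)$ is at least that of $\widehat v(g)$, with equality when $g^\perp=0$.*

*(iii) Suppose that $C(\cdot\,;\Pi g)$ exists. Then $W(g)\to\alpha$ for every converging alternative whose direction satisfies*
$$\int C(x;\Pi g)\,h(x)\,\mu(dx)=0. \tag{7}$$
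*Some bounded $h\neq0$ satisfies both (3) and (7), so the test is not adequate for goodness-of-fit.*

*Proof.* Both $\psi$ and $\ell$ are linear, so $g^\perp$ is orthogonal to both. Consequently,
$$\Pi g=\Pi g^\parallel+g^\perp,\qquad \langle\Pi g,\ell\rangle=\langle\Pi g^\parallel,\ell\rangle. \tag{8}$$

(i) By (8) and (4), $|\langle\Pi g,\ell\rangle|\le\sqrt M\,\|\Pi g^\parallel\|\to0$. Apply (6).

(ii) Here $\Pi g^\parallel$ is linear, so (8) gives $\|\Pi g\|^2=\|\Pi g^\parallel\|^2+\|g^\perp\|^2$. The claim follows from (6), applied to $g$ and to $g^\parallel$, once we know that $g^\parallel$ is regular.

To check this, let $a=(g\mathbf 1_{\{|g|\le B\}})^\parallel$. Projection does not increase norms, so $\|g^\parallel-a\|\le\|g\mathbf 1_{\{|g|>B\}}\|$. Each $a_k$ is $(z-m_k)/\sqrt{m_k}$ times a coefficient of modulus at most $B$, so $Ea_k(\nu_k)^4\le B^4(3+1/m_-)$. Bounded fourth moments make $a$ regular. Thus $g^\parallel$ is approximated in norm, uniformly for large $K$, by regular functions, and is itself regular.

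(iii) The step functions with values $h_k$ converge to $h$ in $L_2(\Lambda_\beta)$, because averaging over shrinking bins is a contraction that converges strongly to the identity. They also converge in $L_2(\mu)$, whose norm is equivalent. By (4),
$$\langle\Pi g,\ell\rangle=\sqrt{\frac KT}\;\frac1K\sum_kC_k(\Pi g)h_k\ \longrightarrow\ \frac1{\sqrt c}\int C(x;\Pi g)h(x)\,\mu(dx).$$
Under (7), formula (6) gives $W(g)\to\alpha$. Finally, (3) and (7) are $p+1$ homogeneous linear equations, so they have a non-zero solution $h$ in any $(p+2)$-dimensional space of bounded functions. The choice $h_T=h$ gives $\widetilde m_k>0$ for large $T$, and hence a valid alternative. $\square$

### 4.2. The original assumptions are covered

AK assume that $g$ is Riemann integrable in $x$ and in the mean, with $\|g\|^2\to\sigma_g^2<\infty$, where $\sigma_g^2$ is the corresponding limiting integral. They treat $b$ and $\psi$ likewise. In the form in which it is used, Riemann integrability says that, for each $z$, the step function with values $g_k(z)$ is bounded uniformly in $K$ and converges almost everywhere.

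For fixed $n$, bounded convergence then shows that $\|g\mathbf 1_{\{z\le n\}}\|^2$ tends to the part of $\sigma_g^2$ contributed by $z\le n$. Subtracting,
$$\lim_{n\to\infty}\limsup_{K\to\infty}\|g\mathbf 1_{\{z>n\}}\|=0 .$$
For each $n$ and all large $B$ we have $\{|g|>B\}\subseteq\{z>n\}$, so $g$ is regular.

Similarly, the step function with values $C_k(g\mathbf 1_{\{z\le n\}})$ converges boundedly. The omitted part has $L_2(\mu)$-norm at most $\sqrt{m_+}\,\|g\mathbf 1_{\{z>n\}}\|$, so $C(\cdot\,;g)$ exists. The same truncation applies to $b$ and to the inner products among $g$, $g^\parallel$, $b$ and $\psi$, which therefore converge. In particular, $C(\cdot\,;\Pi g)$ exists, and the powers in Proposition 2 have limits for every converging alternative.

Since $\|\Pi g^\parallel\|$ converges, there are two cases. If its limit is positive, part (ii) applies. If its limit is zero, the linear statistic vanishes asymptotically, and by part (i) the test based on $g$ does no better than one that ignores the data.

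***Example I.*** For Pearson's statistic, $g_k(z)=(z-m_k)^2/m_k-1$. Here $C_k(g)=1$, $g^\parallel_k(z)=(z-m_k)/m_k$ and $\|g^\perp\|^2=2$. Its efficiency relative to its linear part is thus $\rho^2=\|\Pi g^\parallel\|^2/(2+\|\Pi g^\parallel\|^2)$, whatever the alternative. If the null is uniform and $c$ is estimated by maximum likelihood, then $g^\parallel=\psi$ and $\Pi g^\parallel=0$, so there is no limiting power. The same reasoning applies to any $g$ for which $C_k(g)$ is constant in $k$, which recovers Proposition 6 of AK.

***Example II.*** Let $m_k=1$ and let $g_k(z)$ be $\sqrt{z!}/(z+1)$ minus its null mean. This function is regular, since $\sum_z(z+1)^{-2}<\infty$. Its variance under a Poisson mean $s>1$ is infinite, since $\sum_zs^z(z+1)^{-2}=\infty$. A proof through the variance under the alternative therefore needs an additional moment condition, which the coupling avoids.

## 5. Summary and final remarks

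On a suitable probability space, a contiguous alternative changes a divisible statistic by the constant $\langle f,\ell\rangle$, up to a negligible error (Proposition 1). Because $\ell$ is linear, the non-linear part of a statistic contributes to its variance but not to this constant. Because the constant is a linear functional of the direction, it vanishes in some directions. These two observations are the domination and inadequacy theorems (Proposition 2).

The argument also gives somewhat more than the original statement. Domination holds for all linear estimating equations, including least squares, because $\Pi$ need not be self-adjoint. Parts (i) and (ii) use only the bound (2) on the alternative, so they also cover the non-converging, or chimeric, alternatives of Khmaladze (1998).
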